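# Accuracy versus Stability of Coordinate-Free Methods for a Common Solution of a Monotone Variational Inequality and a Family of Strict Pseudo-Contractions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how stably an approximate common solution of a monotone 1-Lipschitz variational inequality and a finite family of strict pseudo-contractions can depend on the starting point. The methods considered are deterministic and coordinate-free: they combine previously computed vectors, with coefficients that are arbitrary functions of their inner products. Suppose that such a method evaluates the monotone operator at most $n$ times, always reaches relative residual $\varepsilon$, and returns an $M$-Lipschitz function of the starting point. Fix the size of the family and its pseudo-contraction constant. For small $\varepsilon$, for $n$ at least a constant multiple of $\varepsilon^{-2}$, and in dimension at least $6n+5$, the least possible value of $\log M$ has order $1/(n\varepsilon^4)$. Hence, in infinite dimensions, every such method with the speed of the hybrid extragradient method is exponentially unstable in the worst case. For the variational inequality alone the corresponding order is $1/(n\varepsilon^2)$. For $m$-strongly monotone operators the least possible $M$ is exactly $(1-m^2)^{n/2}$.

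**Keywords:** Variational Inequality; Fixed Point; Extragradient Method; Strict Pseudo-Contraction; Stability; Lower Bound

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $C\subseteq\mathcal H$ is a nonempty closed convex set, with projection $\mathrm{Pr}_C$ and normal cone $N_C$. An operator $F:\mathcal H\to\mathcal H$ defines the variational inequality

$$\text{Find } x^*\in C \text{ such that } \langle F(x^*),y-x^*\rangle\ge0 \text{ for all } y\in C. \tag{1}$$

This is the equilibrium problem of the bifunction $f(x,y)=\langle F(x),y-x\rangle$. Write $\mathrm{Sol}(F,C)$ for its solution set. Given strict pseudo-contractions $S_1,\dots,S_p$ of $\mathcal H$, we consider the problem

$$\text{Find } x^*\in\Omega:=\mathrm{Sol}(F,C)\cap\bigcap_{i=1}^p\mathrm{Fix}(S_i). \tag{2}$$

The quality of a point $x\in C$ is measured by

$$\mathrm{res}(x):=\max\Big\{\mathrm{dist}\big(0,F(x)+N_C(x)\big),\ \max_i\|x-S_i(x)\|\Big\},$$

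and we put $\mathrm{res}(x)=\infty$ outside $C$.

Anh, Quoc and Son [1] treat (2), for pseudo-monotone Lipschitz-type bifunctions, by following an extragradient step [2] with a Mann step. Their second algorithm adds a projection step and aims at the solution $\mathrm{Pr}_\Omega(x^0)$, where $x^0$ is the starting point.

Both this target and the Mann step are nonexpansive mappings, but the extragradient step need not be. One may therefore hope to improve the algorithms of [1] so that they keep their speed while their output depends on $x^0$ with a moderate Lipschitz constant. Natural devices to try are more stages, inertia, anchoring, line searches and projections onto cuts.

We show that none of these can achieve it. Let $F$ be monotone and 1-Lipschitz. Consider deterministic coordinate-free methods (Definition 3.4) that evaluate $F$ at most $n$ times and guarantee a residual of at most $\varepsilon\,\mathrm{dist}(x^0,\Omega)$. Let $M$ be the worst-case Lipschitz constant of the output as a function of $x^0$. For $\varepsilon\le1/36$ and $\dim\mathcal H\ge6n+5$, Theorems 4.4 and 4.5 give the following orders. The constants depend only on $p$ and on the pseudo-contraction constant.

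| Problem | Range of $n$ | Least possible $\log M$ |
|---|---|---|
| Variational inequality (1) | $n\gtrsim\varepsilon^{-1}$ | $\asymp 1/(n\varepsilon^2)$ |
| Common solution problem (2) | $n\gtrsim\varepsilon^{-2}$ | $\asymp 1/(n\varepsilon^4)$ |

Thus, in infinite dimensions, the best-iterate rate $n^{-1/2}$ of the first algorithm of [1] forces $M\ge e^{cn}$, and the best rate compatible with bounded $M$ is $n^{-1/4}$. We also prove two further statements about the same class of methods. No method with a bounded number of evaluations of $F$ turns (1) into the fixed point problem of a strict pseudo-contraction with a fixed constant. For strongly monotone $F$, no method contracts faster than the plain projected forward iteration.

The lower bounds use only problems in which $C=\mathcal H$, $F$ is smooth and monotone, and all $S_i$ equal one linear orthogonal projection. Such problems satisfy the assumptions of [1]. The two starting points that exhibit the instability may be extremely close. We make no claim about randomized methods or methods that inspect coordinates.

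Section 2 contains definitions and a discussion of earlier work. Section 3 describes the class of methods and an algorithm that attains the orders in the table. The main results are proved in Section 4.

## 2. Preliminaries

**Definition 2.1.** Let $m\ge0$. An operator $F$ is *$m$-strongly monotone* if $\langle F(x)-F(y),x-y\rangle\ge m\|x-y\|^2$ for all $x,y$. For $m=0$ it is called *monotone*.

**Definition 2.2** [3]. Let $0\le\bar L<1$. A mapping $S$ is an *$\bar L$-strict pseudo-contraction* if

$$\|S(x)-S(y)\|^2\le\|x-y\|^2+\bar L\|(I-S)(x)-(I-S)(y)\|^2\quad\forall x,y.$$

The next facts are classical and follow by expanding squares.

**Proposition 2.3** [3,4].

1) $S$ is an $\bar L$-strict pseudo-contraction if and only if $T:=\bar LI+(1-\bar L)S$ is nonexpansive. In that case $I-T$ is monotone and 2-Lipschitz, and
$$\langle x-T(x),x-x^*\rangle\ge\tfrac12\|x-T(x)\|^2\quad\forall x\in\mathcal H,\ x^*\in\mathrm{Fix}(S).$$

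2) If $F$ is 1-Lipschitz and $m$-strongly monotone with $0<m<1$, then $I-mF$ is $\sqrt{1-m^2}$-Lipschitz. In particular, $F$ has exactly one zero.

We now review what is known about speed and stability. For problem (2) with $p=1$ and constant parameters, Algorithm 3.4 of [1] reads

$$y^k=\mathrm{Pr}_C(x^k-\lambda F(x^k)),\quad t^k=\mathrm{Pr}_C(x^k-\lambda F(y^k)),\quad x^{k+1}=\alpha t^k+(1-\alpha)S_1(t^k). \tag{3}$$

Summing the estimates (17)–(18) of [1] shows that one of $t^0,\dots,t^{k-1}$ has residual $O(k^{-1/2})\,\mathrm{dist}(x^0,\Omega)$.

Each half of the problem can be solved faster. For one nonexpansive mapping, Halpern's iteration has residual $O(1/k)$ [5], and each iterate is a nonexpansive function of $x^0$. For monotone Lipschitz operators, the anchored extragradient methods of Yoon and Ryu [6], Lee and Kim [7], and Cai, Oikonomou and Zheng [8] also have residual $O(1/k)$.

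On the negative side, Gorbunov, Loizou and Gidel [9] showed that the operator underlying the extragradient step need not be cocoercive. In convex minimization, Attia and Koren [10] proved that Nesterov's method is exponentially sensitive to its starting point. Both results concern particular methods.

The closest work is that of Zhang, Yang, Karbasi and He [11], in the reproducibility framework of Ahn *et al.* [12]. They consider convex-concave problems and the duality gap. Their bound on the amplification of an initial error is $O(1)$ for gradient descent-ascent with $O(\varepsilon^{-2})$ steps, and exponential in $1/\varepsilon$ for the extragradient method with $O(\varepsilon^{-1})$ steps. They leave open whether their extragradient analysis is tight. They also give regularized methods that are nearly optimal in speed and stable at a prescribed perturbation size, to which the inner accuracy is tuned. Our setting differs, since we use the residual and general monotone operators. In it, we show that near-optimal speed is incompatible with stability at all perturbation sizes simultaneously.

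Two ideas in our proofs have precedents. Assigning a separate derivative to each evaluation point is familiar from the theory of B-stable Runge–Kutta methods [13, Section IV.12], and a similar device appears in [10]. Passing from adaptive methods to one polynomial through a worst-case spectral measure goes back to Nemirovsky [14]. The ingredient that joins them here is Lemma 4.1. It inserts arbitrary monotone derivatives into a run without changing any inner product that the method observes.

## 3. Coordinate-Free Methods

Fix $p\ge1$ and $\bar L\in[0,1)$.

**Assumption 3.1.** *$F:\mathcal H\to\mathcal H$ is monotone and 1-Lipschitz.*

**Assumption 3.2.** *Each $S_i:\mathcal H\to\mathcal H$ is an $\bar L$-strict pseudo-contraction.*

**Assumption 3.3.** *$\Omega\ne\emptyset$.*

We use three classes of problems:

- $\mathcal P_2$ consists of all problems (2) satisfying Assumptions 3.1–3.3;
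- $\mathcal P_1\subset\mathcal P_2$ consists of those with $S_1=\dots=S_p=I$;
- $\mathcal Q_m\subset\mathcal P_1$, for $0<m<1$, consists of those in which $F$ is $m$-strongly monotone.

**Definition 3.4.** A *coordinate-free method* starts from $x^0\in\mathcal H$. At stage $i=1,2,\dots$ it forms the point

$$w^i=x^0-\sum_{j<i}h_{ij}g^j. \tag{4}$$

It then either stops and returns $w^i$, or obtains one vector

$$g^i\in\big\{F(w^i),\ w^i-\mathrm{Pr}_C(w^i),\ w^i-S_1(w^i),\dots,w^i-S_p(w^i)\big\}.$$

The real coefficients $h_{ij}$, the decision to stop and the choice of operator are arbitrary functions of $i$ and of the Gram matrix $(\langle g^j,g^l\rangle)_{j,l<i}$.

For $n\ge1$, we speak of an *$n$-method* on a class $\mathcal P$ if, for every problem in $\mathcal P$ and every $x^0$, the method stops after finitely many stages and evaluates $F$ at most $n$ times.

The coefficients need not be bounded or continuous, and evaluations of $\mathrm{Pr}_C$ and of the $S_i$ are not counted. For $C=\mathcal H$ the definition covers both algorithms of [1], stopped after finitely many iterations. It also covers inertial steps, anchoring at $x^0$, self-adaptive step sizes, Armijo searches and selection of the best iterate.

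Equality of two points $w^i,w^j$ can be read from the Gram matrix, and an old value can then be reused. We may therefore assume that *$F$ is never evaluated twice at the same point*.

**Definition 3.5.** Let $\Phi(x^0)$ denote the returned point. A method is *$\varepsilon$-accurate* on $\mathcal P$ if, for every problem in $\mathcal P$,

$$\mathrm{res}(\Phi(x^0))\le\varepsilon\,\mathrm{dist}(x^0,\Omega)\quad\forall x^0\in\mathcal H.$$

It is *$M$-stable* on $\mathcal P$ if $\Phi$ is $M$-Lipschitz for every problem in $\mathcal P$.

For the upper bounds we apply the anchored method of [7,8], with a reduced step size, to the monotone operator

$$G:=F+\frac1p\sum_{i=1}^p(I-T_i),\qquad T_i:=\bar LI+(1-\bar L)S_i.$$

**Algorithm 3.6**

**Initialization:** Take $x^0\in\mathcal H$, a step size $\lambda>0$ and an integer $K\ge1$. Put $r^0:=0$.

**Iteration $k$** ($k=0,\dots,K-1$):

Step 1: With $\beta_k:=k/(k+1)$, compute
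$$z^k:=(1-\beta_k)x^0+\beta_kx^k,\qquad y^k:=z^k-\beta_k\big(\lambda G(x^k)+r^k\big).$$

Step 2: Compute
$$x^{k+1}:=\mathrm{Pr}_C\big(z^k-\lambda G(y^k)\big),\qquad r^{k+1}:=z^k-\lambda G(y^k)-x^{k+1}.$$

**Output:** $x^K$.

This is a $2K$-method, and $r^k\in N_C(x^k)$ for $k\ge1$.

## 4. The Stability of the Methods

We first prove three lemmas. In the first two, $\mathcal P$ is one of $\mathcal P_1,\mathcal P_2,\mathcal Q_m$. We put $m:=0$ for $\mathcal P_1$ and $\mathcal P_2$, and $\theta:=(1+m)/2$ in all cases.

A linear operator $B$ has *margin* $\mu\ge0$ if

$$\|B\|\le1-\mu\quad\text{and}\quad\langle Bz,z\rangle\ge(m+\mu)\|z\|^2\quad\forall z.$$

It is *admissible* if this holds with $\mu=0$. Having margin $\mu$ is preserved by convex combinations and orthogonal sums. Adding an operator of norm at most $\mu'\le\mu$ leaves margin $\mu-\mu'$. The operator $\theta I$ has the largest possible margin, $(1-m)/2$.

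Fix the following data:

- an orthogonal decomposition $\mathcal H=U\oplus V\oplus Z$ with $\dim V=n$ and $\dim Z\ge n+1$, whose points are written $x=(\xi,v,z)$;
- a unit vector $u\in U$ and a linear operator $A$ on $U$ with margin $\mu_0>0$;
- a linear orthogonal projection $\Pi$ of $U$, with $\Pi=I$ unless $\mathcal P=\mathcal P_2$.

Set $C=\mathcal H$ and $S_i(\xi,v,z)=(\Pi\xi,v,z)$ for all $i$. Call a smooth $F:\mathcal H\to\mathcal H$ a *test operator* if its $U$-component is $A\xi$ and its derivatives have a common positive margin.

A test operator is 1-Lipschitz and strongly monotone with modulus greater than $m$. Its unique zero has $\xi=0$ and is therefore fixed by the $S_i$. Hence each test operator defines a problem in $\mathcal P$.

**Lemma 4.1.** *For every $M$-stable $n$-method on $\mathcal P$ there is a test operator $F_0$, with $\mathrm{dist}(u,\Omega)\le4/3$, that has the following property. Let $h_{ij}$ be the coefficients of the run on $F_0$ from $x^0=u$. Let $N$ be its last stage and $J$ the set of stages at which $F_0$ is evaluated. For any unit vector $e\in Z$ and any admissible operators $B_j$ on $Z$, $j\in J$, the vectors*

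$$d^i:=e-\sum_{j\in J,\ j<i}h_{ij}B_jd^j\qquad(i=1,\dots,N) \tag{5}$$

*satisfy $\|d^N\|\le M$.*

*Proof.* *Step 1. We choose $F_0$ so that the $V$-components $v^j$ of the vectors $g^j$, $j\in J$, are linearly independent.*

Consider

$$F_0(\xi,v,z)=\big(A\xi,\ \theta v+\phi(\xi,v),\ \theta z\big),$$

where $\phi:U\oplus V\to V$ is smooth, $\|\phi\|\le1/6$ and $\|D\phi\|\le\mu_0/2$. Every such $F_0$ is a test operator with margin $\mu_0/2$. Its zero $(0,v,0)$ satisfies $\|v\|\le1/(6\theta)\le1/3$, so $\mathrm{dist}(u,\Omega)\le4/3$. The run from $u$ stays in $U\oplus V$.

Start with $\phi=0$ and follow the run. When the method asks for $F_0(w^j)$, fewer than $n$ evaluations of $F_0$ have been made. Their $V$-components span a proper subspace of $V$.

If the new $V$-component lies in this subspace, add to $\phi$ a smooth bump that vanishes at the earlier evaluation points and whose value at $w^j$ lies outside the subspace. Scale the bump so that its norm is at most $1/(6n)$ and its derivative has norm at most $\mu_0/(2n)$. The earlier stages are unchanged. After at most $n$ modifications the claim holds.

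*Step 2. We construct two families of vectors with the same Gram matrix as $(g^j)$.*

The coefficients $h_{ij}$ are now fixed, and $d^N$ depends continuously on the $B_j$. Replacing $B_j$ by $(1-\eta)B_j+\eta\theta I$ and letting $\eta\downarrow0$ at the end, we may assume that all $B_j$ have a margin $\mu\in(0,\mu_0/2]$. Put $b^j:=B_jd^j$ for $j\in J$, and $b^j:=0$ otherwise.

By Step 1, the matrix

$$\Gamma_\tau:=\big(\langle v^i,v^j\rangle-\tau^2\langle b^i,b^j\rangle\big)_{i,j\in J}$$

is positive definite for small $\tau\ge0$. Let $Y$ be the matrix with columns $v^j$, and let $\tilde v^j$ be the columns of $Y\Gamma_0^{-1/2}\Gamma_\tau^{1/2}$. These vectors have Gram matrix $\Gamma_\tau$, and $\tilde v^j\to v^j$ as $\tau\to0$.

For $j\in J$, obtain $\tilde g^j$ from $g^j$ by replacing $v^j$ with $\tilde v^j$. For $j\notin J$ we have $g^j\in U$, and we put $\tilde g^j:=g^j$. Define

$$\tilde w^i:=u-\sum_{j<i}h_{ij}\tilde g^j,\qquad g^j_\pm:=\tilde g^j\pm\tau b^j,\qquad w^i_\pm:=\tilde w^i\pm\tau d^i.$$

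For either sign,

$$\langle g^i_\pm,g^j_\pm\rangle=\langle g^i,g^j\rangle,\qquad w^i_\pm=(u\pm\tau e)-\sum_{j<i}h_{ij}g^j_\pm. \tag{6}$$

The points $w^i$, $\tilde w^i$ and $w^i_\pm$ have the same $U$-component. Consequently, for $j\in J$, the vector $c^j:=\tilde g^j-F_0(\tilde w^j)$ lies in $V$. It tends to $0$ with $\tau$.

*Step 3. We find one test operator $F$ with $F(w^j_\pm)=g^j_\pm$ for all $j\in J$ and both signs.*

Choose $r>0$ such that the points $w^j$, $j\in J$, are at least $3r$ apart. Since $\int_0^r dt/t=\infty$, there are $r_0\in(0,r)$ and a smooth function $\chi:[0,\infty)\to[0,1]$ with

$$\chi=1\text{ on }[0,r_0],\qquad\chi=0\text{ on }[r,\infty),\qquad t|\chi'(t)|\le\mu/4.$$

Fix $\tau>0$ so small that the closed balls of radius $r$ about the points $\tilde w^j$, $j\in J$, are disjoint, and that $\|c^j\|\le r_0$ and $\tau\|d^j\|\le r_0$ for $j\in J$. For $x=(\xi,v,z)$ set

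$$F(x):=F_0(x)+\sum_{j\in J}\chi\big(\|x-\tilde w^j\|\big)\big(c^j+(B_j-\theta I)z\big).$$

The $U$-component of $F$ is $A\xi$, and $F=F_0$ outside the balls.

Let $x$ lie in the $j$-th ball and put $t=\|x-\tilde w^j\|$. Then $DF(x)$ is a sum of two terms. The first is the orthogonal sum of $DF_0(x)|_{U\oplus V}$ and $(1-\chi(t))\theta I+\chi(t)B_j$, so it has margin $\mu$. The second comes from differentiating $\chi$ and vanishes unless $t\ge r_0$. Since $\|z\|\le t$, its norm is at most

$$|\chi'(t)|\,(r_0+2\|z\|)\le3t|\chi'(t)|\le3\mu/4.$$

Thus $F$ is a test operator with margin $\mu/4$. Moreover,

$$F(w^j_\pm)=F_0(\tilde w^j)\pm\tau\theta d^j+c^j\pm\tau(B_j-\theta I)d^j=g^j_\pm.$$

*Step 4. We run the method on $F$ from $u+\tau e$ and from $u-\tau e$.*

Suppose that before stage $i$ it has obtained the vectors $g^j_\pm$. By (6), it chooses the same coefficients and the same action as in the original run, and it forms $w^i_\pm$.

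If $i\in J$, it obtains $g^i_\pm$ by Step 3. If $i\notin J$ and $i<N$, the vector obtained depends only on the $U$-component of the point, so it equals $g^i=g^i_\pm$.

By induction, the two outputs are $w^N_+$ and $w^N_-$. Stability gives $2\tau\|d^N\|\le2\tau M$. $\square$

The next lemma converts this estimate into bounds on a polynomial. The second bound holds even at values of $s$ that correspond to no monotone operator.

**Lemma 4.2.** *For the run in Lemma 4.1, define*

$$q_i(s):=1-s\sum_{j\in J,\ j<i}h_{ij}q_j(s),\qquad R:=q_N. \tag{7}$$

*Then $R$ is a real polynomial of degree at most $n$, $R(0)=1$, and*

$$|R(s)|\le M\qquad\text{if }|s|\le1\text{ and }\mathrm{Re}\,s\ge m, \tag{8}$$

$$\big|R\big(m+\sqrt{1-m^2}\,s\big)\big|\le M(1+|s|^2)^{n/2}\qquad\text{for all }s\in\mathbb C. \tag{9}$$

*Proof.* By induction, the degree of $q_i$ is at most the number of $j\in J$ below $i$. Clearly $R(0)=1$.

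For (8), identify a plane in $Z$ with $\mathbb C$ and take $e=1$. Let every $B_j$ be multiplication by $s$ on this plane and $\theta I$ on its orthogonal complement. These operators are admissible, and $d^i=q_i(s)$. Lemma 4.1 gives (8).

For (9), put $c:=\sqrt{1-m^2}$ and write $J=\{j_1<\dots<j_k\}$, where $k\le n$. Take orthonormal vectors $e=e_0,e_1,\dots,e_k$ in $Z$, and let $Z_l$ be the span of $e_0,\dots,e_l$.

We choose the operators successively. Suppose that $d^{j_l}\in Z_{l-1}$, as is true for $l=1$. Let $f_l:=d^{j_l}/\|d^{j_l}\|$, or $f_l:=0$ if $d^{j_l}=0$. Define

$$W_lz:=\langle z,f_l\rangle e_l-\langle z,e_l\rangle f_l,\qquad B_{j_l}:=mI+cW_l.$$

The operator $W_l$ is skew and has norm at most 1, so $B_{j_l}$ is admissible. Also

$$B_{j_l}d^{j_l}=m\,d^{j_l}+c\|d^{j_l}\|e_l\in Z_l, \tag{10}$$

so the construction can continue.

Now fix $s\in\mathbb C$. Define a real-linear map $\psi:Z_k\to\mathbb C$ recursively by $\psi(e_0)=1$ and $\psi(e_l)=s\,\psi(f_l)$. By (10), $\psi(B_jd^j)=(m+cs)\psi(d^j)$ for $j\in J$. Applying $\psi$ to (5) and comparing with (7) gives $\psi(d^i)=q_i(m+cs)$.

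Put $\sigma_l:=\sum_{i\le l}|\psi(e_i)|^2$. The Cauchy–Schwarz inequality yields $|\psi(z)|^2\le\sigma_l\|z\|^2$ on $Z_l$. Hence

$$\sigma_l=\sigma_{l-1}+|s|^2|\psi(f_l)|^2\le(1+|s|^2)\sigma_{l-1}.$$

Since $\sigma_0=1$, Lemma 4.1 gives

$$|R(m+cs)|^2\le\sigma_k\|d^N\|^2\le(1+|s|^2)^nM^2.\qquad\square$$

**Lemma 4.3.** *Let $0<a\le1/9$ and $na\ge2$. Let $R$ be a polynomial with $R(0)=1$ such that, on the disc $|s|\le1/4$,*

1) *$|R(s)|\le M\exp(n|s|^2/2)$ everywhere;*
2) *$|R(s)|\le M$ where $\mathrm{Re}\,s\ge0$;*
3) *$|R(s)|\le1/3$ where $\mathrm{Re}\,s\ge a$.*

*Then $\log M\ge1/(88na^2)$.*

*Proof.* Write $x=\mathrm{Re}\,s$, $y=\mathrm{Im}\,s$ and $\Lambda=\log M$. The function $\varphi:=\log|R|$ is subharmonic and $\varphi(0)=0$. In particular, $\Lambda\ge0$.

*Step 1. We show that*

$$\Lambda\ge\frac{\rho}{5a}-\frac{n\rho^2}{4}\qquad(0<\rho\le a). \tag{11}$$

The rectangle $0\le x\le a$, $|y|\le2a$ lies in the disc, because $\sqrt5/9<1/4$. The harmonic function

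$$Q:=\frac{x(11a^2+x^2-3y^2)}{12a^3}$$

is at most 1 on the side $x=a$, where $\varphi\le-1$. It is at most 0 on the other three sides, where $\varphi\le\Lambda$. By the maximum principle, $\varphi\le\Lambda-Q$ on the rectangle.

It follows that $\varphi\le\Lambda-2x/(3a)$ on the right half of the circle $|s|=\rho$. On the left half, $\varphi\le\Lambda+n\rho^2/2$. The mean value inequality gives

$$0\le\Lambda-\frac{2\rho}{3\pi a}+\frac{n\rho^2}{4},$$

which implies (11).

If $na^2\ge2/5$, take $\rho=2/(5na)$ in (11). This gives $\Lambda\ge1/(25na^2)$ and proves the lemma in that case.

*Step 2. We treat the case $na^2<2/5$.*

Taking $\rho=a$ in (11) gives $\Lambda\ge1/10$. Now put $\rho:=1/(2na)$, so that $a<\rho\le1/4$. The function

$$P:=|s|^2+2(x+\rho)(a-x)$$

is harmonic, and $P\ge|s|^2$ on the closure of the domain $\{|s|<\rho,\ x<a\}$. By 1) on the circular part of the boundary and by 3) on the straight part,

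$$1+\varphi\le\Big(1+\Lambda+\frac{n\rho^2}{2}\Big)\frac{P}{\rho^2}$$

on the whole boundary. The same inequality therefore holds at $0$, where $P=2a\rho$. Consequently,

$$11\Lambda\ge1+\Lambda\ge\frac{\rho}{2a}-\frac{n\rho^2}{2}=\frac1{8na^2}.\qquad\square$$

We can now prove the main lower bound.

**Theorem 4.4.** *Let $\gamma\in\{1,2\}$, $0<\varepsilon\le1/36$, $n\ge\varepsilon^{-\gamma}$ and $\dim\mathcal H\ge6n+5$. If an $n$-method is $\varepsilon$-accurate and $M$-stable on $\mathcal P_\gamma$, then*

$$\log M\ge\frac1{1408\,n\varepsilon^2}\quad(\gamma=1),\qquad\qquad\log M\ge\frac1{114048\,n\varepsilon^4}\quad(\gamma=2).$$

*Proof.* Let $\mathcal R$ be the set of real polynomials of degree at most $n$ that satisfy $R(0)=1$, (8) and (9), with $m=0$. It is a compact convex subset of an affine space of dimension $n$. On the open half-disc $\Delta:=\{|s|<1/4,\ \mathrm{Re}\,s>0\}$ put

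$$\omega(s):=\tfrac34|s|\quad(\gamma=1),\qquad\qquad\omega(s):=\tfrac12\sqrt{\mathrm{Re}\,s}\quad(\gamma=2).$$

*Step 1. We claim that, for any $s_0,\dots,s_n\in\Delta$ and any probability vector $(\nu_0,\dots,\nu_n)$, some $R\in\mathcal R$ satisfies*

$$\sum_{k=0}^n\nu_k\,\omega(s_k)^2|R(s_k)|^2\le\varepsilon^2. \tag{12}$$

Let $U=\mathbb C^{n+1}\times\mathbb C^{n+1}$, regarded as a real space of dimension $4n+4$, with points $(\alpha,\beta)$. The assumption on $\dim\mathcal H$ leaves room for $V$ and $Z$. Let $A$ act on the $k$-th pair of coordinates by

$$(\alpha_k,\beta_k)\longmapsto\Big(\tfrac12\alpha_k-\sqrt{\mathrm{Re}\,s_k}\,\beta_k,\ \ s_k\beta_k\Big).$$

This block has norm at most $\frac12+\sqrt{\mathrm{Re}\,s_k}<1$. Its quadratic form is bounded below by

$$\tfrac12|\alpha_k|^2-\sqrt{\mathrm{Re}\,s_k}\,|\alpha_k||\beta_k|+(\mathrm{Re}\,s_k)|\beta_k|^2,$$

which is positive definite. Hence $A$ has a positive margin.

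Take $u=(0,(\sqrt{\nu_k})_k)$. Take $\Pi=I$ if $\gamma=1$, and $\Pi(\alpha,\beta)=(0,\beta)$ if $\gamma=2$. Lemmas 4.1 and 4.2 provide a run and a polynomial $R\in\mathcal R$.

In this run, the vectors $g^j$ with $j\notin J$ have zero $\beta$-component. Comparing (4) with (7), we see that the $\beta_k$-coordinate of $w^i$ is $\sqrt{\nu_k}\,q_i(s_k)$. So the $U$-component $(\hat\alpha,\hat\beta)$ of the output satisfies

$$\hat\beta_k=\sqrt{\nu_k}\,R(s_k).$$

Accuracy gives $\|A(\hat\alpha,\hat\beta)\|\le\frac43\varepsilon$. Looking at the second component of $A$ yields (12) for $\gamma=1$.

For $\gamma=2$, the fixed point residual also gives $\|\hat\alpha\|\le\frac43\varepsilon$. The first component of $A$ then yields

$$\Big(\sum_k(\mathrm{Re}\,s_k)|\hat\beta_k|^2\Big)^{1/2}\le\|A(\hat\alpha,\hat\beta)\|+\tfrac12\|\hat\alpha\|\le2\varepsilon,$$

which is (12).

*Step 2. We show that one $R\in\mathcal R$ satisfies $\omega(s)|R(s)|\le\varepsilon$ for all $s\in\Delta$.*

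The left side of (12) is continuous, convex in $R$ and linear in $\nu$. Both variables range over compact convex sets. By the minimax theorem, some $R\in\mathcal R$ satisfies (12) for all $\nu$ at once. Thus any $n+1$ of the compact convex sets

$$\{R\in\mathcal R:\ \omega(s)|R(s)|\le\varepsilon\},\qquad s\in\Delta,$$

have a common point. By Helly's theorem in dimension $n$, all of them have a common point.

*Step 3. We apply Lemma 4.3.*

Put $a:=4\varepsilon$ if $\gamma=1$, and $a:=36\varepsilon^2$ if $\gamma=2$. Then $a\le1/9$ and $na\ge2$. For the polynomial of Step 2, conditions 1) and 2) follow from (9) and (8).

Where $\mathrm{Re}\,s\ge a$ we have $\omega(s)\ge3\varepsilon$. So Step 2 and continuity give condition 3). The bound $\log M\ge1/(88na^2)$ is the assertion. $\square$

The next theorem shows that both orders are attained. The potential function in its first step is taken from [7,8].

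**Theorem 4.5.** *Let $0<\varepsilon\le1$, $\kappa:=p/(1-\bar L)^2$ and $K:=\lfloor n/2\rfloor$. In any Hilbert space the following hold.*

1) *If $n\ge6/\varepsilon$, then Algorithm 3.6 with $\lambda=2/(\varepsilon K)$ is $\varepsilon$-accurate and $M$-stable on $\mathcal P_1$, with $\log M=144/(n\varepsilon^2)$.*

2) *If $n\ge36\kappa/\varepsilon^2$, then Algorithm 3.6 with $\lambda=4\kappa/(\varepsilon^2K)$ is $\varepsilon$-accurate and $M$-stable on $\mathcal P_2$, with $\log M=5184\kappa^2/(n\varepsilon^4)$.*

*Proof.* The operator $G$ is $\ell$-Lipschitz, with $\ell=1$ in case 1) and $\ell=3$ in case 2). Put $t:=\lambda K$. Since $K\ge n/3$, we have $\lambda\ell\le1$ in both cases.

*Step 1. We estimate the residual.*

Define

$$a^k:=\lambda G(x^k)+r^k,\qquad V_k:=\tfrac12k^2\|a^k\|^2+k\langle a^k,x^k-x^0\rangle.$$

With $\bar a:=z^k-x^{k+1}$, the algorithm gives

$$(k+1)(x^{k+1}-x^k)=x^0-x^k-(k+1)\bar a,\qquad k(x^{k+1}-x^k)=x^0-x^{k+1}-(k+1)\bar a.$$

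Substituting these relations, we obtain

$$V_k-V_{k+1}=k(k+1)\langle a^{k+1}-a^k,x^{k+1}-x^k\rangle+\frac{(k+1)^2}{2}\Big(\|\beta_ka^k-\bar a\|^2-\|a^{k+1}-\bar a\|^2\Big).$$

The first term vanishes for $k=0$, and it is nonnegative for $k\ge1$ because $G+N_C$ is monotone. The second is nonnegative because $\lambda\ell\le1$ and

$$\beta_ka^k-\bar a=x^{k+1}-y^k,\qquad a^{k+1}-\bar a=\lambda\big(G(x^{k+1})-G(y^k)\big).$$

Hence $V_K\le V_0=0$.

Fix $x^*\in\Omega$ and put

$$D:=\|x^0-x^*\|,\qquad g:=a^K/\lambda\in G(x^K)+N_C(x^K),\qquad\sigma^2:=\frac1p\sum_{i}\|x^K-T_i(x^K)\|^2.$$

Monotonicity of $F+N_C$ and Proposition 2.3 give $\langle g,x^K-x^*\rangle\ge\sigma^2/2$. Together with $V_K\le0$, this yields

$$\tfrac12t\|g\|^2+\tfrac12\sigma^2\le D\|g\|.$$

Therefore $\|g\|\le2D/t$ and $\sigma\le D/\sqrt t$.

In case 1) we have $G=F$, so $\mathrm{res}(x^K)\le\|g\|\le\varepsilon D$. In case 2),

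$$\|x^K-S_i(x^K)\|\le\sqrt\kappa\,\sigma\le\tfrac12\varepsilon D,\qquad\mathrm{dist}\big(0,F(x^K)+N_C(x^K)\big)\le\|g\|+\sigma\le\varepsilon D.$$

Taking the infimum over $x^*$ proves accuracy.

*Step 2. We estimate the Lipschitz constant.*

Let $\delta$ denote the difference between corresponding quantities in two runs, and put $E_k:=\|\delta x^k\|^2+\|\delta r^k\|^2$. For fixed $k$ let

$$\rho^2:=\max_{j\le k}E_j,\qquad b:=\lambda\,\delta G(x^k),\qquad b':=\lambda\,\delta G(y^k).$$

Then $\|b\|\le\lambda\ell\rho$, $\|\delta y^k\|\le3\rho$ and $\|b'\|\le3\lambda\ell\rho$. By monotonicity, $\langle\delta x^{k+1},\delta r^{k+1}\rangle\ge0$ and $\langle b',\delta y^k\rangle\ge0$. Hence

$$\begin{aligned}E_{k+1}&\le\|\delta z^k-b'\|^2\\&\le\|\delta z^k\|^2-2\beta_k\langle b',b+\delta r^k\rangle+\|b'\|^2\\&\le\|\delta z^k\|^2+\beta_k\|\delta r^k\|^2+2\|b\|\|b'\|+2\|b'\|^2\\&\le(1-\beta_k)E_0+\beta_kE_k+24\lambda^2\ell^2\rho^2\\&\le(1+24\lambda^2\ell^2)\rho^2.\end{aligned}$$

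The Lipschitz constant of the output is therefore at most

$$\exp(12\lambda^2\ell^2K)\le\exp(36\ell^2t^2/n).$$

Substituting $\ell$ and $t$ gives both claims. $\square$

**Corollary 4.6.** *Let $\mathcal H$ be infinite-dimensional.*

1) *Fix $M>1$. As $\varepsilon\to0$, the least $n$ for which an $\varepsilon$-accurate and $M$-stable $n$-method exists has order $\varepsilon^{-2}$ on $\mathcal P_1$ and order $\varepsilon^{-4}$ on $\mathcal P_2$.*

2) *Suppose that for each $n$ an $n$-method is $O(n^{-1/2})$-accurate and $M_n$-stable on $\mathcal P_2$. Then $M_n\ge e^{cn}$ for some $c>0$ and all large $n$.*

*Proof.* The upper bounds in 1) follow from Theorem 4.5. For the lower bounds, apply Theorem 4.4 with $n':=\max\{n,\lceil\varepsilon^{-\gamma}\rceil\}$ in place of $n$. This gives $n'\gtrsim\varepsilon^{-2\gamma}/\log M$, which forces $n'=n$ for small $\varepsilon$.

For 2), apply Theorem 4.4 with $\varepsilon=bn^{-1/2}$ and a sufficiently large constant $b\ge1$. $\square$

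Lemmas 4.1 and 4.2 have two more consequences. The first extends the non-cocoercivity result of [9] from the extragradient step to all $n$-methods. It shows that (1) cannot be absorbed into the family $S_1,\dots,S_p$ by any such method.

**Theorem 4.7.** *Let $\dim\mathcal H\ge2n+2$ and $0\le\bar L<1$. There is no $n$-method on $\mathcal P_1$ whose output map is, for every problem in $\mathcal P_1$, an $\bar L$-strict pseudo-contraction with fixed point set $\mathrm{Sol}(F,C)$.*

*Proof.* Suppose that one exists, with output map $\Phi$. By Proposition 2.3, $\bar LI+(1-\bar L)\Phi$ is the output map of a 1-stable $n$-method with the same fixed points. Apply Lemma 4.1 to this method, with $U=\mathbb R$ and $A=\frac12I$.

Fix $j\in J$ and orthonormal vectors $e,e'\in Z$. Let $B_j$ be a skew operator of norm 1 with $B_je=e'$, and let all other $B_l$ vanish. Then $d^N=e-h_{Nj}e'$, so $\|d^N\|\le1$ forces $h_{Nj}=0$.

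This holds for every $j\in J$, while $g^j=0$ for $j\notin J$. The output is therefore $u$. But $F_0(u)\ne0$, so $u$ is a fixed point that is not a solution. $\square$

The second consequence is an exact value. It states that Zarantonello's iteration [4] has the best worst-case contraction factor among all $n$-methods.

**Theorem 4.8.** *Let $0<m<1$ and $\dim\mathcal H\ge2n+2$. The least $M$ for which an $M$-stable $n$-method on $\mathcal Q_m$ exists is*

$$M=(1-m^2)^{n/2}.$$

*It is attained by $n$ iterations of $x\mapsto\mathrm{Pr}_C(x-mF(x))$.*

*Proof.* Attainment follows from Proposition 2.3. For the lower bound, apply Lemma 4.2 with $U=\mathbb R$ and $A=\theta I$, and take $s=-m/\sqrt{1-m^2}$ in (9). This gives

$$1=|R(0)|\le M(1-m^2)^{-n/2}.\qquad\square$$
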